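# Multi-Party Purity Distillation with Bounded Classical Communication Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-party purity distillation problem of Atif and Pradhan. Alice, Bob and Charlie share many copies of a state $\rho^{ABC}$ and extract pure qubits by local unitaries, with Alice and Bob connected to Charlie by dephasing links of rates $R_1$ and $R_2$. Earlier work gives inner bounds on the achievable region. We prove that no algorithm, given the state and the rates, can approximate the optimal purity rate to within one qubit per copy, the dimensions being part of the input. This holds already for classical states with rational entries, maximally mixed marginals at both senders, and equal integer rates. Consequently the region has no computable characterization, single-letter or otherwise, and every computable inner or outer bound is off by arbitrarily large additive amounts on some classical states. The proof reduces from the undecidable permutation tests of Bowen, Chapman, Lubotzky and Vidick.

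## I. Introduction

Pure states are a thermodynamic resource, and a basic task of quantum information theory is to extract them from mixed ones. A single party holding many copies of $\rho$ can unitarily concentrate $\kappa(\rho)=\log\dim\mathcal H-S(\rho)$ pure qubits per copy [3]. When the state is distributed, part of this purity resides in correlations, and the parties must communicate to recover it [2].

Devetak [4] characterized the two-party rate with borrowed pure ancillas and unlimited one-way classical communication. Krovi and Devetak [5] treated a link of bounded rate, and their formula is computable for classical-quantum states. Atif and Pradhan [1] introduced the problem with two senders and one receiver. They gave a single-letter inner bound based on distributed measurement compression and algebraic codes. Bernard and Padakandla [6] recently obtained a one-shot protocol whose asymptotic inner bound can be strictly larger. The question behind these works is whether some further refinement yields a computable description of the whole region.

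In this work we show that none does. From any Turing machine we construct a classical state and a link rate such that the distillable purity lies on one side of a gap if the machine halts, and on the other side if it does not (Theorem 1). The upper bound covers all quantum protocols, at all blocklengths and with catalysts of any size. Thus, for classical states, a second rate-limited sender turns a computable problem into an uncomputable one.

Undecidability is known for several other communication problems, including network coding [13] and a restricted entanglement-assisted zero-error task [7]. The closest work is Xiao's proof that quantum capacity is uncomputable [8]; see also [9] for Gaussian networks. We take two ideas from [8]. The letters of a block serve as the points of a finite permutation action, and the action is certified by tables of colors and random identifiers. The construction in [8] lets a sender choose a correlated input law, and it relies on noncommuting output states. Here the source is fixed, i.i.d. and classical, and there is no distortion measure or cost constraint to design. This raises two challenges.

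The first is to make good codes organize independent copies into a permutation action. We introduce a game in which two players pay for the joint entropy of their answers. In any nearly optimal strategy they must pair up source symbols, as in a Körner–Marton parity code [15] of length two (Proposition 1). Shirani and Pradhan [14] observed that short codes can outperform long ones because they preserve correlation. We prove a tight and rigid form of this effect. The proof uses the Caro–Wei random-order argument [18], the acyclic-subgraph bound of index coding [17], and a variant of the Friedgut–Kalai–Naor theorem [16].

The second challenge is that a distillation protocol has no answers and no payoff, only messages. We give each sender many uniform elements of a finite group, which Charlie knows up to an occasional flip by an involution. At the chosen rate a sender can omit one bit of each element. In a group with no short relations, an efficient sender must choose a single direction in which to omit it (Lemma 2). This direction acts as her answer, and joint flips implement any desired payoff (Proposition 2).

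## II. Preliminaries

**Notation.** Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $h$ is the binary entropy. We use the bound $h(x)\le 2\sqrt x$. A state is *classical* if it has the form $\sum p(a,b,c)|abc\rangle\langle abc|$, and we then also regard $A,B,C$ as random variables. The total correlation is

$$I(X:Y:C)=H(X)+H(Y)-H(XY|C)=D(p_{XYC}\,\|\,p_Xp_Yp_C).$$

Let $r$ be a function with finite range of independent variables $K=(K_u)_u$, and let $F(K)$ be the standard basis vector indexed by $r(K)$. The Efron–Stein decomposition [19, Ch. 8] writes $F=\sum_\Gamma F_\Gamma$, where $\Gamma$ ranges over sets of coordinates, the terms are orthogonal, and $\mathbb E[F|K_\Lambda]=\sum_{\Gamma\subseteq\Lambda}F_\Gamma$. The *weights* of $r$ are $\omega_\Gamma=\mathbb E\|F_\Gamma\|^2$, and they sum to one. If $\hat K$ equals $K$ on $\Lambda$ and is resampled independently elsewhere, then

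$$\mathbb P\big(r(\hat K)=r(K)\big)=\sum_{\Gamma\subseteq\Lambda}\omega_\Gamma. \tag{1}$$

**Definition 1 (Permutation test).** A test consists of a finite nonempty set $\mathcal S$ of letters, divided into pairs $\{s,s^{-1}\}$ with $s\ne s^{-1}$, a finite set $\mathcal W$ of words over $\mathcal S$, and a family $\mathcal P$ of subsets of $\mathcal W$. An *action* on $[n]$ assigns mutually inverse permutations to $s$ and $s^{-1}$. We write $i\cdot w$ for the result of applying the letters of $w$ to $i$ from left to right. The point $i$ is *accepted* if $\{w\in\mathcal W:i\cdot w=i\}\in\mathcal P$.

**Fact 1** ([10, Theorems 7.3 and 7.4], [11, Theorem 2.31]). *There is an algorithm that maps a Turing machine to a test and a rational $\nu>0$ with the following properties. If the machine halts, some finite action accepts every point. Otherwise, every finite action rejects at least a fraction $\nu$ of its points.*

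This result builds on $\mathrm{MIP}^*=\mathrm{RE}$ [12] and is also recorded in [8, Proposition 2]. In these references the test draws a random challenge. Our form follows by letting $\mathcal P$ consist of the patterns that pass every challenge of positive probability.

By adding words that the test ignores, we assume that $\mathcal W$ contains the empty word $\emptyset$ and every letter, and is closed under deleting the first letter of a word.

## III. Distributed Purity Distillation

We use the model of [1].

**Definition 2.** A protocol for $n$ copies of $\rho^{ABC}$ borrows local pure ancillas $A_C,B_C,C_C$ and applies, in order:

1. a unitary $A^nA_C\to A_pXA_g$ at Alice;
2. a unitary $B^nB_C\to B_pYB_g$ at Bob;
3. complete dephasing of $X$ and $Y$ in fixed bases, after which Charlie holds them;
4. a unitary $C^nC_CXY\to C_pC_g$ at Charlie.

Its *yield* is $\log\dim(A_pB_pC_p)-\log\dim(A_CB_CC_C)$. Its *error* is the trace-norm distance of the final state of $A_pB_pC_p$ from $|000\rangle\langle000|$.

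**Definition 3.** A triple $(P,R_1,R_2)$ is *achievable* if, for every $\epsilon>0$ and all sufficiently large $n$, some protocol has error at most $\epsilon$, yield at least $n(P-\epsilon)$, and

$$\log\dim X\le n(R_1+\epsilon),\qquad \log\dim Y\le n(R_2+\epsilon).$$

Let $\kappa_\to(\rho^{ABC},R_1,R_2)$ be the supremum of the achievable $P$.

The yield inequality is printed in the opposite direction in [1]; we use the intended one.

**Theorem 1.** *There is an algorithm that maps a Turing machine to integers $R>0$ and $t$ and a finite-dimensional classical state $\rho^{ABC}$, with rational entries and with $\rho^A$ and $\rho^B$ maximally mixed, such that*

$$\begin{aligned}\text{the machine halts}&\ \Longrightarrow\ \kappa_\to(\rho^{ABC},R,R)\ge t+3,\\ \text{the machine does not halt}&\ \Longrightarrow\ \kappa_\to(\rho^{ABC},R,R)\le t.\end{aligned}$$

*In particular, no algorithm approximates $\kappa_\to$ to within additive error one on all such inputs.*

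*Proof.* See Section IV. ∎

**Corollary 1.** *Let $\Phi(\rho^{ABC},R_1,R_2)$ be a real function that an algorithm can evaluate to any requested accuracy on rational classical states and integer rates. Then $|\Phi-\kappa_\to|$ is unbounded on these inputs.*

*Proof.* Grouping copies shows that $\kappa_\to(\rho^{\otimes m},mR,mR)=m\,\kappa_\to(\rho,R,R)$. Suppose $|\Phi-\kappa_\to|\le m-1$ everywhere, for some positive integer $m$. Evaluate $\Phi(\rho^{\otimes m},mR,mR)$ to within one and divide by $m$. This approximates $\kappa_\to(\rho,R,R)$ to within one, contradicting Theorem 1. ∎

**Remark 1.** The corollary applies to every single-letter or finite-letter bound that can be evaluated algorithmically, whichever codes it is based on. The dimensions in Theorem 1 grow with the machine, and the error is additive. We make no claim for fixed dimensions. The rate limits are essential for classical states, since with unlimited links the senders can forward everything and attain $\kappa(\rho^{ABC})$.

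## IV. Proof of Theorem 1

The proof has two parts. We encode a permutation test in a game, and we encode the value of any game in the distillable purity of a state. We begin by replacing protocols with pairs of functions.

### A. Reduction to a Pair of Functions

The following lemma uses the standard entropy argument of [4], [5].

**Lemma 1.** *Let $\rho^{ABC}$ be classical, with $A$ and $B$ each uniform.*

*(a) If $(P,R,R)$ is achievable and $\epsilon>0$, then there are $n$ and functions $X=X(A^n)$, $Y=Y(B^n)$ such that $H(X),H(Y)\le n(R+\epsilon)$ and*

$$P\le\kappa(\rho^C)+\tfrac1nI(X:Y:C^n)+\epsilon.$$

*(b) If $X=X(A^n)$ and $Y=Y(B^n)$ are each uniform on $2^{nR}$ values, then*

$$\kappa_\to(\rho^{ABC},R,R)\ge\kappa(\rho^C)+\tfrac1nI(X:Y:C^n).$$

*Proof.* See Appendix A-A. ∎

### B. Games with an Entropy Cost

**Definition 4.** A *game* $\mathcal G$ consists of a finite random triple $(U,V,Z)$ with rational law and with $U$ and $V$ each uniform, two finite answer sets, and a rational payoff $\pi(u,v,z,a,b)\ge0$. An $n$-letter *strategy* is a pair of functions $a^n=a^n(U^n)$ and $b^n=b^n(V^n)$, applied to $n$ independent copies of the triple. Its *score* is

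$$\frac1n\Big[\sum_{i=1}^n\mathbb E\,\pi(U_i,V_i,Z_i,a_i,b_i)-H(a^nb^n|Z^n)\Big].$$

The value $\mathrm{val}(\mathcal G)$ is the supremum of the score over all $n$ and all strategies.

**Proposition 1.** *From a test and a rational $\nu>0$ one can compute a game $\mathcal G$ and an integer $v_*$ such that:*

*(a) if some finite action accepts every point, then $\mathrm{val}(\mathcal G)\ge v_*$;*

*(b) if every finite action rejects at least a fraction $\nu$ of its points, then $\mathrm{val}(\mathcal G)\le v_*-8$.*

*Proof.* See Appendix B. ∎

**Proposition 2.** *From a game $\mathcal G$ one can compute a rational classical state $\rho^{ABC}$ with $A$ and $B$ each uniform, an integer $R>0$, and arbitrarily accurate approximations to a real number $c$, such that*

$$c+\mathrm{val}(\mathcal G)\le\kappa_\to(\rho^{ABC},R,R)\le c+\mathrm{val}(\mathcal G)+1. \tag{2}$$

Theorem 1 follows by applying Fact 1 and the two propositions in turn. The purity rate is at least $c+v_*$ if the machine halts and at most $c+v_*-7$ otherwise. It therefore suffices to compute an integer $t\in[c+v_*-7,\,c+v_*-3]$.

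The rest of this section proves Proposition 2.

### C. Construction of the State

Encode both answer sets by surjections from $\mathcal A=\{0,1\}^d$, where $d\ge1$. This leaves the value unchanged, because decoding answers cannot increase their entropy. With $\mathcal U,\mathcal V$ the alphabets of $U,V$, put

$$J=2^d,\qquad \lambda=1+\lceil\log(|\mathcal U||\mathcal V|)\rceil,\qquad \mu=\frac1{4J\lambda}.$$

**Revealing the payoff.** Let $\tilde Z$ consist of $Z$, an independent coin with success probability $\mu$, and, on success, the pair $(U,V)$. Define $\tilde\pi(\tilde Z,a,b)=\pi(U,V,Z,a,b)/\mu$ on success, and $\tilde\pi=0$ otherwise. Every strategy has the same expected payoff under $\tilde\pi$ as under $\pi$. Given the coins, the revealed symbols have entropy at most $n\mu\lambda$, so

$$H(a^nb^n|Z^n)-n\mu\lambda\le H(a^nb^n|\tilde Z^n)\le H(a^nb^n|Z^n). \tag{3}$$

Choose an integer $\Pi\ge1$ with $\sum_{\alpha,\beta\in\mathcal A}\tilde\pi(\tilde z,\alpha,\beta)\le\Pi$ for all $\tilde z$, and set $M=1000\,\Pi^4/\mu$.

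**The group.** We use a truncated Magnus embedding [21]. Take the $\mathbb F_2$-algebra on noncommuting variables $t_\alpha$, $\alpha\in\mathcal A$, modulo the squares $t_\alpha^2$ and all monomials of degree greater than $2J$. Its elements with constant term $1$ form a finite group $\mathbb G$ whose order is a power of two. The elements $h_\alpha=1+t_\alpha$ are involutions.

If $1\le m\le 2J$ and consecutive indices differ, the product $h_{\alpha_1}\cdots h_{\alpha_m}$ has the nonzero top-degree term $t_{\alpha_1}\cdots t_{\alpha_m}$. Hence

$$h_{\alpha_1}\cdots h_{\alpha_m}\ne1. \tag{4}$$

Call a set $\{g,gh_\alpha\}$ an *$\alpha$-edge*. For each $\alpha$ these edges partition $\mathbb G$, and we number them by $[\,|\mathbb G|/2\,]$. For a distribution $Q$ on $\mathbb G$, let $H_\alpha(Q)$ be the conditional entropy of $g\sim Q$ given its $\alpha$-edge. Define

$$\Delta(Q)=H(Q)-\sum_{\alpha\in\mathcal A}H_\alpha(Q).$$

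On the Boolean cube, $\Delta\ge0$ is Han's inequality [20], and every product distribution attains equality. In $\mathbb G$, near-equality forces the choice of a single direction.

**Lemma 2.** *Every distribution $Q$ on $\mathbb G$ satisfies $\Delta(Q)\ge0$. Moreover, there are a direction $a(Q)\in\mathcal A$ and an $a(Q)$-edge $e(Q)$ such that*

$$Q\big(\mathbb G\setminus e(Q)\big)\le\sqrt{8\Delta(Q)}.$$

*Proof.* See Appendix A-B. ∎

**The state.** Independently of $(U,V,\tilde Z)$ and of one another, draw uniform pads $O,O'\in\mathcal A$ and uniform elements $G_j,G'_j\in\mathbb G$ for $j\in[M]$. We call $j$ a *slot*. For each slot draw $\eta_j\in\mathbb G\times\mathbb G$, independently of everything else given $\tilde Z$, as follows.

| Value of $\eta_j$ | Probability |
|---|---|
| $(h_\alpha,1)$, for each $\alpha$ | $\mu$ |
| $(1,h_\beta)$, for each $\beta$ | $\mu$ |
| $(h_\alpha,h_\beta)$, for each $\alpha,\beta$ | $\tilde\pi(\tilde Z,\alpha,\beta)/M$ |
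| $(1,1)$ | the remainder |

This is a distribution, because $2J\mu+\Pi/M<1$. Let $N_j$ be the unordered set $\{(G_j,G'_j),\,(G_j,G'_j)\eta_j\}$. The three parties hold

$$A=\big(U,O,(G_j)_j\big),\qquad B=\big(V,O',(G'_j)_j\big),\qquad C=\big(\tilde Z,O,O',(\eta_j,N_j)_j\big).$$

The joint law is rational, and $A$ and $B$ are each uniform. Finally, set

$$R=d+M(\log|\mathbb G|-1),\qquad c_0=2J\mu M+\mathbb E\sum_{\alpha,\beta}\tilde\pi(\tilde Z,\alpha,\beta),$$

$$c=\kappa(\rho^C)+2R+2\mu M-c_0 .$$

Here $c_0$ is the expected number of slots per copy with $\eta_j\ne(1,1)$.

### D. Action of Alice, Bob and Charlie

Fix a strategy $(a^n,b^n)$. For each copy $i$, Alice sends $a_i\oplus O_i$ and, for each $j$, the number of the $a_i$-edge containing $G_{i,j}$. Bob does the same with $b_i$, $O'_i$ and $G'_{i,j}$. Each of the messages $X,Y$ is uniform on $2^{nR}$ values.

Charlie knows the pads, so he recovers $a^n$ and $b^n$. Given $(a^n,b^n,C^n)$, the pairs $(G_{i,j},G'_{i,j})$ are independent and uniform on the sets $N_{i,j}$. The two edge numbers of slot $(i,j)$ then carry no entropy if

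$$\eta_{i,j}\in\{(1,1),\ (h_{a_i},1),\ (1,h_{b_i}),\ (h_{a_i},h_{b_i})\},$$

and they carry exactly one bit otherwise. Therefore

$$H(XY|C^n)=H(a^nb^n|\tilde Z^n)+\sum_{i=1}^n\big[c_0-2\mu M-\mathbb E\,\tilde\pi(\tilde Z_i,a_i,b_i)\big].$$

By Lemma 1(b) and (3), $\kappa_\to$ is at least $c$ plus the score of the strategy. This proves the lower bound in (2).

### E. Analysis of an Arbitrary Protocol

Let $X,Y$ be the functions provided by Lemma 1(a). Order the slots $\tau=(i,j)$ in any way, and write $G,G'$ for the full lists of group elements. Let $Q_\tau$ be the conditional law of $G_\tau$ given $(X,G_{<\tau})$, and let $Q'_\tau$ be that of $G'_\tau$ given $(Y,G'_{<\tau})$. Using Lemma 2, define

$$a_\tau=a(Q_\tau),\qquad b_\tau=a(Q'_\tau),\qquad \Delta_\tau=\mathbb E\big[\Delta(Q_\tau)+\Delta(Q'_\tau)\big].$$

**Step 1: Entropy of the messages.** We have $H(X|G)\le n(\log|\mathcal U|+d)$. Hence

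$$H(X)=H(G)-H(G|X)+H(X|G)\le n(R+M+\log|\mathcal U|)-\sum_\tau\mathbb EH(Q_\tau).$$

Give this bound weight $\mu$, and give the bound $H(X)\le n(R+\epsilon)$ weight $1-\mu$. Doing the same for $Y$, we obtain

$$H(X)+H(Y)\le n(2R+2\epsilon+2\mu M+\mu\lambda)-\mu\sum_\tau\mathbb E\big[H(Q_\tau)+H(Q'_\tau)\big]. \tag{5}$$

Since $H(GG'|C^n)=nc_0$, we also have

$$H(XY|C^n)=nc_0-H(GG'|XYC^n)+H(XY|GG'C^n). \tag{6}$$

**Step 2: Charlie's uncertainty in one slot.** Put $\Omega_\tau=(X,Y,G_{<\tau},G'_{<\tau},\tilde Z^n)$. By the chain rule,

$$H(GG'|XYC^n)\le\sum_\tau H(G_\tau G'_\tau\,|\,\Omega_\tau,\eta_\tau,N_\tau). \tag{7}$$

Given $\tilde Z_i$, the variable $\eta_\tau$ is independent of $(G_\tau,G'_\tau,\Omega_\tau)$. We may therefore bound the term for $\tau$ separately for each value of $\eta_\tau$.

The value $(1,1)$ contributes zero. The value $(h_\alpha,1)$ contributes at most $\mu\,\mathbb EH_\alpha(Q_\tau)$, as we see by keeping only $X$, $G_{<\tau}$ and the $\alpha$-edge of $G_\tau$ in the conditioning. Likewise, $(1,h_\beta)$ contributes at most $\mu\,\mathbb EH_\beta(Q'_\tau)$.

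For the joint flips, let

$$\zeta_\tau=\mathbb P\big((G_\tau,G'_\tau)\notin e(Q_\tau)\times e(Q'_\tau)\,\big|\,\Omega_\tau\big).$$

The union bound, Lemma 2 and Jensen's inequality give

$$\mathbb E\zeta_\tau\le\mathbb E\sqrt{8\Delta(Q_\tau)}+\mathbb E\sqrt{8\Delta(Q'_\tau)}\le4\sqrt{\Delta_\tau}.$$

Fix $\Omega_\tau$ and $\eta_\tau=(h_\alpha,h_\beta)$. If $(\alpha,\beta)=(a_\tau,b_\tau)$, the conditional entropy given $N_\tau$ is at most one bit. Otherwise, at most one of the two elements of $N_\tau$ lies in $e(Q_\tau)\times e(Q'_\tau)$. Guessing that element fails with probability at most $\zeta_\tau$, so Fano's inequality bounds the entropy by $2\sqrt{\zeta_\tau}$.

Adding all contributions,

$$H(G_\tau G'_\tau|\Omega_\tau,\eta_\tau,N_\tau)\le\mu\sum_\alpha\mathbb E\big[H_\alpha(Q_\tau)+H_\alpha(Q'_\tau)\big]+\frac{\mathbb E\,\tilde\pi(\tilde Z_i,a_\tau,b_\tau)+4\Pi\Delta_\tau^{1/4}}{M}. \tag{8}$$

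**Step 3: Absorbing the error.** Since $\Pi^4=10^{-3}M\mu$, the inequality of arithmetic and geometric means gives

$$4\Pi\Delta_\tau^{1/4}=4\big(M\mu\Delta_\tau\cdot10^{-3}\big)^{1/4}\le M\mu\Delta_\tau+\tfrac3{10}.$$

Now combine (5)–(8). The entropies of $Q_\tau$ and $Q'_\tau$ contribute $-\mu\Delta_\tau$ in total, which cancels the term $\mu\Delta_\tau$ arising from the last display. Thus

$$I(X:Y:C^n)\le n\big(2R+2\mu M-c_0+2\epsilon+\mu\lambda+\tfrac3{10}\big)+\Xi, \tag{9}$$

where

$$\Xi=\frac1M\sum_{j=1}^M\Big[\sum_{i=1}^n\mathbb E\,\tilde\pi(\tilde Z_i,a_{i,j},b_{i,j})-H(XY|GG'C^n)\Big].$$

**Step 4: Extracting a strategy.** The variables $\eta_\tau$ are independent of $(A^n,B^n)$ given $\tilde Z^n$. Hence

$$H(XY|GG'C^n)=H(XY\,|\,G,G',O^n,O'^n,\tilde Z^n).$$

Fix $j$ and a value of $(G,G',O^n,O'^n)$. This does not change the law of $(U^n,V^n,\tilde Z^n)$. The sequence $(a_{i,j})_i$ is now a function of $X$, which is a function of $U^n$. Similarly, $(b_{i,j})_i$ is a function of $Y$, which is a function of $V^n$.

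These sequences form a strategy for $\mathcal G$, and their conditional entropy given $\tilde Z^n$ is at most that of $(X,Y)$. Using (3) and averaging, we get

$$\Xi\le n\big(\mathrm{val}(\mathcal G)+\mu\lambda\big).$$

Finally, $2\mu\lambda+3/10<1$. Substituting (9) into Lemma 1(a) and letting $\epsilon\to0$ proves the upper bound in (2). This completes the proof. ∎

## Appendix A. Proof of Lemmas

### A. Proof of Lemma 1

(a) Let a state $\xi$ have rank at most $r$, and let $E$ be a projector of rank $g$. Pinching by $\{E,\mathbb 1-E\}$ cannot decrease entropy, so

$$S(\xi)\le1+\log g+(1-\operatorname{Tr}E\xi)\log r. \tag{10}$$

Take a protocol as in Definition 3, with parameter $\epsilon'\le1$. Let $d_A,d_B,d_C$ be the dimensions of one copy, and let $g_A,g_B,g_C$ be the dimensions of $A_g,B_g,C_g$. Unitaries preserve dimension, so the yield equals

$$n\log(d_Ad_Bd_C)-\log(g_Ag_Bg_C).$$

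Dephasing cannot decrease entropy, so $S(A_pA_g|X)\ge n\log d_A-H(X)$. Given $X$, the state of $A_pA_g$ has rank at most $d_A^n$. Apply (10) with $E=|0\rangle\langle0|\otimes\mathbb 1$ and average over $X$. This gives

$$\log g_A\ge n\log d_A-H(X)-1-\epsilon'n\log d_A.$$

The same bound holds for Bob. Charlie's state has entropy $H(XYC^n)$ and rank at most $d_C^n2^{2n(R+1)}$, so

$$\log g_C\ge H(XYC^n)-1-\epsilon'n(\log d_C+2R+2).$$

The yield is therefore at most $n\kappa(\rho^C)+I(X:Y:C^n)+3+O(\epsilon'n)$. The implied constant does not depend on the catalysts.

Since the state is classical, $X$ and $Y$ arise from $A^n$ and $B^n$ through two independent stochastic maps. By joint convexity of relative entropy, $I(X:Y:C^n)$ is convex in each map when the other is fixed. We can thus replace the maps, one after the other, by deterministic maps with the same output alphabets, without decreasing it. Taking $\epsilon'$ small and $n$ large proves (a).

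(b) The fibers of $X$ have equal size, so a permutation of basis states splits $A^n$ into $X$ and a remainder. The same holds for $Y$. The senders apply these permutations to many blocks and transmit $X$ and $Y$. Charlie applies local purity concentration [3], [4] to the independent copies of $(X,Y,C^n)$. His rate per block is

$$2nR+n\log d_C-H(XYC^n)=n\kappa(\rho^C)+I(X:Y:C^n).\qquad∎$$

### B. Proof of Lemma 2

Identify $\mathcal A$ with $[J]$. Draw $g_0\sim Q$. For $\alpha=1,\dots,J$, draw $g_\alpha$ from $Q$ conditioned on the $\alpha$-edge containing $g_{\alpha-1}$. Each $g_\alpha$ has law $Q$, and $H(g_\alpha|g_0,\dots,g_{\alpha-1})=H_\alpha(Q)$.

The element $g_0^{-1}g_J$ is a product of generators with strictly increasing indices. By (4), it determines those indices. Hence $(g_0,g_J)$ determines the whole path, and

$$H(g_J|g_0)=\sum_\alpha H_\alpha(Q),\qquad\text{so}\qquad\Delta(Q)=I(g_0;g_J)\ge0.$$

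Let $\mathcal R$ be the set of pairs $(g,g')$ for which $g^{-1}g'$ is such an increasing product, possibly empty. Call two elements *far* if they are distinct and do not form an edge. Let $q$ be the probability that two independent samples from $Q$ are far.

If both $(g,g')$ and $(g',g)$ belong to $\mathcal R$, then an increasing product equals a decreasing one. By (4), they are the same word, so its length is at most one. Thus a far pair belongs to $\mathcal R$ in at most one order, and $(Q\otimes Q)(\mathcal R)\le1-q/2$. Since $(g_0,g_J)\in\mathcal R$ always, data processing gives

$$\Delta(Q)\ge-\log(1-q/2)\ge q/2 .$$

By averaging, there is an element $g_*$ such that the elements far from it have mass at most $q$. Put $m_\alpha=Q(g_*h_\alpha)$, choose $a$ maximizing $m_a$, and let $m=\sum_{\alpha\ne a}m_\alpha$. Distinct neighbors of $g_*$ are far from each other, by (4). Therefore

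$$q\ge\sum_\alpha m_\alpha\sum_{\alpha'\ne\alpha}m_{\alpha'}\ge m^2 .$$

The mass outside the edge $\{g_*,g_*h_a\}$ is at most $q+\sqrt q\le2\sqrt q\le\sqrt{8\Delta(Q)}$. ∎

### C. A Dictatorship Lemma

We need the following large-alphabet variant of [16].

**Lemma 3.** *Let $r$ be a function of at least two independent variables, with weights $\omega_\Gamma$. Fix a coordinate $p$ and put $\delta=1-\sum_{u\ne p}\omega_{\{u\}}$. Then some $u\ne p$ satisfies $\omega_{\{u\}}\ge1-21\delta$.*

*Proof.* We may assume $\delta<1/21$. For a set $\Lambda$ of coordinates, put $m(\Lambda)=\sum_{u\in\Lambda\setminus\{p\}}\omega_{\{u\}}$. We claim that

$$\min\{m(\Lambda),m(\Lambda^c)\}\le10\delta. \tag{11}$$

Take independent samples $x_1,\dots,x_4$ of the variables in $\Lambda$, and $y_1,\dots,y_4$ of those in $\Lambda^c$. Write $r_{ij}=r(x_i,y_j)$, and let $F_{ij}$ be the corresponding basis vector. Let $\iota$ be the total weight of the sets that meet both $\Lambda$ and $\Lambda^c$. Then $\iota+\omega_\emptyset\le\delta$, and orthogonality gives

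$$\mathbb E\|F_{11}-F_{12}-F_{21}+F_{22}\|^2=4\iota .$$

This vector has squared norm at least two when it is nonzero. It is therefore nonzero with probability at most $2\iota$. Also, $\mathbb P(r_{11}=r_{22})=\omega_\emptyset$. Hence, except with probability $2\delta$, the grid $(r_{ij})_{i,j\le2}$ is either

- *horizontal*, meaning $r_{11}=r_{12}\ne r_{21}=r_{22}$, or
- *vertical*, meaning $r_{11}=r_{21}\ne r_{12}=r_{22}$.

Let $q_{\rm h}$ and $q_{\rm v}$ be the probabilities of these two events. Consider the five grids with row and column indices

$$(12;12),\quad(23;12),\quad(34;12),\quad(34;23),\quad(34;34).$$

Consecutive grids share a row or a column, so one cannot be horizontal while the next is vertical. The first and last grids are independent. If they have opposite kinds, one of the three middle grids has neither kind. Thus $2q_{\rm h}q_{\rm v}\le6\delta$.

Since $\max\{q_{\rm h},q_{\rm v}\}\ge3/8$, it follows that $\min\{q_{\rm h},q_{\rm v}\}\le8\delta$. By (1), $m(\Lambda)\le\mathbb P(r_{11}=r_{12})\le q_{\rm h}+2\delta$. Likewise $m(\Lambda^c)\le q_{\rm v}+2\delta$. This proves (11).

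Now add coordinates to $\Lambda$ one at a time, and let $u$ be the first at which $m(\Lambda)$ exceeds $10\delta$. Such a coordinate exists and differs from $p$. The earlier coordinates contribute at most $10\delta$, and by (11) so do the later ones. Hence $\omega_{\{u\}}\ge1-21\delta$. ∎

## Appendix B. Proof of Proposition 1

### A. Construction of the Game

Choose an integer $L$ with

$$L>\frac1\nu\Big(50|\mathcal S|\sum_{w\in\mathcal W}|w|+|\mathcal W|\Big). \tag{12}$$

**Labels and tables.** This bookkeeping is adapted from [8]. A *color* is an element of $[L]\times[2|\mathcal W|+1]$. A *label* is a map $\sigma$ from $\mathcal W$ to colors. The intended meaning of $\sigma(w)$ at a point $i$ is the color of $i\cdot w$.

Put $\mathcal W_s=\{w:sw\in\mathcal W\}$. This is a subset of $\mathcal W$ containing $\emptyset$. The *table* of $(\sigma,s)$ is the unordered pair

$$\Big\{\big(s,(\sigma(sw))_{w\in\mathcal W_s}\big),\ \big(s^{-1},(\sigma(w))_{w\in\mathcal W_{s^{-1}}}\big)\Big\}.$$

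Number the possible tables by $1,\dots,T$, and let $\theta(\sigma,s)$ be the number of this table. If $\theta(\sigma,s)=\theta(\sigma',s')$, then one of the following holds:

$$s'=s^{-1}\ \text{ and }\ \sigma(sw)=\sigma'(w)\text{ for all }w\in\mathcal W_s; \tag{13}$$

$$s'=s\ \text{ and }\ \sigma(\emptyset)=\sigma'(\emptyset). \tag{14}$$

**Source.** Set $k=10^5TL^2$. Draw a uniform identifier $\mathrm{id}\in[L]$. Independently for each $s\in\mathcal S$, draw a uniform string $K_s\in\{0,1\}^k$ and an independent flag $E_s\in\{0,1\}$ with $\mathbb P(E_s=1)=1/4$. Let $K'_s=K_s$ if $E_s=0$, and let $K'_s$ be a fresh uniform string if $E_s=1$. Define

$$U=\big(\mathrm{id},(K_s)_s\big),\qquad V=(K'_s)_s,\qquad Z=\big(\mathrm{id},(E_s,K_s\oplus K'_s)_s\big).$$

Both $U$ and $V$ are uniform. Moreover, $V$ is independent of $Z$, and $(V,Z)$ determines $U$.

**Answers.** Alice answers with a label $\sigma$ and strings $x_s,c_s\in\{0,1\}^k$ for each $s$. Bob answers with strings $y_s\in\{0,1\}^k$. Alice's answer is *valid* if:

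1. the first component of $\sigma(\emptyset)$ is $\mathrm{id}$;
2. $\{w:\sigma(w)=\sigma(\emptyset)\}\in\mathcal P$;
3. for every $s$, the strings $c_s$ and $K_s$ agree in their first $L\theta(\sigma,s)$ bits.

Let $\ell_s=L\theta(\sigma,s)$ if the answer is valid, and let $\ell_s=0$ otherwise. Thus the table is encoded in the length of a prefix that Alice must disclose.

**Payoff.** Define

$$\pi=\sum_{s\in\mathcal S}\Big[6k\,\mathbf 1\{E_s=1,\ x_s\oplus K_s=y_s\oplus K'_s\}+\tfrac12\ell_s+L\,\mathbf 1\{\text{valid}\}\Big],$$

and put $v_*=|\mathcal S|(5k/8+L)$.

In a block of $n$ copies, call $p=(i,s)\in[n]\times\mathcal S$ a *port*. We index $K,K',E,x,y,c,\ell$ by ports.

### B. Proof of Part (a)

Take an action on $[n]$ that accepts every point. The graph joining $i$ to each $i\cdot w\ne i$, for $w\in\mathcal W$, has degree at most $2|\mathcal W|$. It therefore has a proper coloring $\chi:[n]\to[2|\mathcal W|+1]$. Set

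$$\sigma_i(w)=\big(\mathrm{id}_{i\cdot w},\chi(i\cdot w)\big).$$

The map $f(i,s)=(i\cdot s,s^{-1})$ pairs up the ports, and paired ports have equal tables. Let

$$x_p=K_p\oplus K_{f(p)},\qquad y_p=K'_p\oplus K'_{f(p)},$$

and let $c_p$ be the required prefix of $K_p$, followed by zeros. All of Alice's answers are valid.

The equality in the payoff holds whenever $E_{f(p)}=0$. The first payoff term thus has expectation at least $6k\cdot\frac14\cdot\frac34=\frac98k$ per port.

Given $Z^n$, the labels are fixed. All strings announced at $p$ and $f(p)$ are then determined by $x_p$ and the first $\ell_p$ bits of $K_p$. Hence

$$H(a^nb^n|Z^n)\le\tfrac12\sum_p(k+\mathbb E\ell_p).$$

The score is at least $|\mathcal S|(\frac98k-\frac12k+L)=v_*$.

### C. Proof of Part (b)

Suppose an $n$-letter strategy has score at least $v_*-4|\mathcal S|$. We construct an action on $[n]$ that rejects less than a fraction $\nu$ of its points. Since $|\mathcal S|\ge2$, this proves (b). A bar denotes the average over ports.

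For each port, consider Bob's function

$$r_p(K')=y_p(K')\oplus K'_p,$$

whose coordinates are the strings $K'_u$ at all ports $u$. Let $\omega^p_\Gamma$ be its weights. Let $W_{p,m}$ be the total weight of the sets of size $m$ that do not contain $p$. Lemma 3 provides a port $f(p)\ne p$ such that

$$e_p:=1-\omega^p_{\{f(p)\}}\le21(1-W_{p,1}). \tag{15}$$

Let $\phi_p(K'_{f(p)})$ be the most likely value of $r_p$ given $K'_{f(p)}$. The largest entry of a probability vector is at least the sum of the squares of its entries, so

$$\mathbb P\big(r_p\ne\phi_p(K'_{f(p)})\big)\le e_p. \tag{16}$$

The map $f$ is fixed by Bob's functions. In particular, it does not depend on the identifiers.

**Step 1: Bounding the payoff.** Let $F$ be the basis vector indexed by $r_p$. Conditioned on $E_p=1$, coordinate $p$ is resampled, and every other coordinate is retained independently with probability $3/4$. Therefore

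$$\mathbb E\big[F(K')\,\big|\,U^n,E_p=1\big]=\sum_{\Gamma\not\ni p}(3/4)^{|\Gamma|}F_\Gamma(K).$$

The conditional probability that $r_p=x_p\oplus K_p$ is one entry of this vector, so it is at most the Euclidean norm. By Jensen's inequality and the bound $\frac32\sqrt z\le\frac9{16}+z$, the first payoff term at $p$ has expectation at most

$$\frac{3k}2\Big(\sum_m(9/16)^mW_{p,m}\Big)^{1/2}\le k\Big(\frac9{16}+\sum_m(9/16)^mW_{p,m}\Big). \tag{17}$$

**Step 2: Bounding the entropy.** Order the ports, and let $\Lambda_p$ be the set of ports preceding $p$. The answers are functions of $(K',Z^n)$, and $K'$ is uniform and independent of $Z^n$. Hence, for every order,

$$H(a^nb^n|Z^n)=\sum_p\big[k-H(K'_p\,|\,a^n,b^n,Z^n,K'_{\Lambda_p})\big]. \tag{18}$$

Choose the order uniformly at random. Form a guess $\hat r_p$ by evaluating $r_p$ on $K'_{\Lambda_p}$ and fresh independent strings at all other ports. Conditioning on the fresh strings does not change (18). By (1),

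$$\mathbb P(\hat r_p=r_p)=\sum_m\frac{W_{p,m}}{m+1},\qquad\mathbb P\big(\hat r_p=r_p,\ f(p)\notin\Lambda_p\big)\le e_p. \tag{19}$$

Now reveal four further bits: whether $\hat r_p=r_p$, whether $r_p=\phi_p(K'_{f(p)})$, and whether Alice's answers at the copies containing $p$ and $f(p)$ are valid. Together with the conditioning in (18), these determine $\ell_p$ and $\ell_{f(p)}$. They also restrict $K'_p$ in three ways.

- If $\hat r_p=r_p$, then $K'_p=y_p\oplus\hat r_p$ is determined.
- In all cases, $c_p$ and $Z^n$ determine the first $\ell_p$ bits of $K'_p$. At most $2^{k-\ell_p}$ values remain.
- If $r_p=\phi_p(K'_{f(p)})$, then $K'_p=y_p\oplus\phi_p(K'_{f(p)})$. By the previous item applied to $f(p)$, at most $2^{k-\ell_{f(p)}}$ values remain.

The event $f(p)\notin\Lambda_p$ has probability $1/2$ and is independent of the source. On this event the guess is wrong and the third restriction applies, apart from outcomes of total probability at most $2e_p$, by (16) and (19). All lengths are at most $TL$. Consequently,

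$$H(a^nb^n|Z^n)\ge\sum_p\Big[k\sum_m\frac{W_{p,m}}{m+1}+\tfrac12\mathbb E\max\{\ell_p,\ell_{f(p)}\}-2TLe_p-4\Big]. \tag{20}$$

**Step 3: Combining the bounds.** We have $(9/16)^m\le1/(m+1)$ for every $m\ne1$. For $m=1$, the left side exceeds the right by $1/16$. Let $q$ be the probability that Alice's answer is invalid at a uniformly chosen copy. By (17) and (20),

$$\frac{\text{score}-v_*}{|\mathcal S|}\le4-\frac k{16}\,\overline{(1-W_{p,1})}+2TL\,\bar e-\frac12\,\overline{\mathbb E(\ell_{f(p)}-\ell_p)^+}-Lq .$$

The left side is at least $-4$. Using (15) and $k\ge1344\,TL$, we obtain

$$\frac{k\bar e}{672}+\frac12\,\overline{\mathbb E(\ell_{f(p)}-\ell_p)^+}+Lq\le8 .$$

Since all lengths are multiples of $L$, it follows that

$$k\bar e\le5376,\qquad\overline{\mathbb P(\ell_{f(p)}>\ell_p)}\le\frac{16}L,\qquad q\le\frac8L. \tag{21}$$

**Step 4: Most ports are paired.** Let $\gamma$ be the fraction of ports that do not lie on a 2-cycle of $f$. Since $f$ has no fixed point, it has at most $n|\mathcal S|(\frac12-\frac\gamma6)$ cycles.

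Choose one port from each cycle. There is an order in which every other port $p$ comes after $f(p)$. For such a port, (16) and Fano's inequality bound the conditional entropy in (18) by $1+ke_p$. Hence

$$\frac{H(a^nb^n|Z^n)}{n|\mathcal S|}\ge k\Big(\frac12+\frac\gamma6\Big)-k\bar e-1 .$$

Since $W_{p,0}\le e_p$, inequality (17) bounds the average payoff per port by $\frac98k+k\bar e+\frac12TL+L$. Comparing with the assumed score gives

$$\frac{k\gamma}6\le5+2k\bar e+\frac{TL}2 .$$

By (21), $k\gamma\le64542+3TL\le10^5TL$. Therefore $\gamma\le1/L$.

**Step 5: Recovering the action.** For every 2-cycle of $f$ of the form $\{(i,s),(i',s^{-1})\}$, set $i\cdot s=i'$ and $i'\cdot s^{-1}=i$. For each pair of letters this defines two mutually inverse partial bijections. Extend them to permutations of $[n]$. The resulting action does not depend on the source outcomes.

Call a port *good* if it lies on a 2-cycle of this form, Alice's answers are valid at both ends, and the two tables are equal. A port can fail to be good only for the following reasons.

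| Reason | Expected fraction of ports, at most |
|---|---|
| It is not on a 2-cycle | $1/L$ |
| It is on a 2-cycle with an invalid end | $2q\le16/L$ |
| It is on a 2-cycle with valid ends and unequal tables | $32/L$ |
| It is on a 2-cycle with valid ends, equal tables and equal letters | $1/L$ |

The third bound follows from (21), because unequal tables give unequal lengths. In the last case the two ports belong to distinct copies, and (14) forces their identifiers to coincide. This has probability $1/L$, since $f$ is fixed.

The expected fraction of ports that are not good is thus at most $50/L$. For any fixed letter $s$ and uniform $i$, the port $(i,s)$ fails to be good with probability at most $50|\mathcal S|/L$.

Choose $i\in[n]$ uniformly and independently of the source. Follow every word of $\mathcal W$ from $i$. Each intermediate point is again uniform and independent of the source. Hence, except with probability

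$$\frac1L\Big(50|\mathcal S|\sum_{w\in\mathcal W}|w|+|\mathcal W|\Big)<\nu, \tag{22}$$

all ports used along these paths are good, and $\mathrm{id}_{i\cdot w}\ne\mathrm{id}_i$ for every $w\in\mathcal W$ with $i\cdot w\ne i$.

On this event, repeated use of (13) gives $\sigma_i(w)=\sigma_{i\cdot w}(\emptyset)$ for every $w\in\mathcal W$. The answers at $i$ and $i\cdot w$ are valid, so

$$\sigma_i(w)=\sigma_i(\emptyset)\quad\Longleftrightarrow\quad i\cdot w=i .$$

The second validity condition now says that $i$ is accepted. Acceptance depends only on $i$ and the fixed action. By (22), the action rejects less than a fraction $\nu$ of its points. ∎

## References

[1] T. A. Atif and S. S. Pradhan, "Multi-party quantum purity distillation with bounded classical communication," arXiv:2203.05511, 2022.

[2] J. Oppenheim, M. Horodecki, P. Horodecki, and R. Horodecki, "Thermodynamical approach to quantifying quantum correlations," *Phys. Rev. Lett.*, vol. 89, 180402, 2002.

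[3] M. Horodecki, P. Horodecki, and J. Oppenheim, "Reversible transformations from pure to mixed states and the unique measure of information," *Phys. Rev. A*, vol. 67, 062104, 2003.

[4] I. Devetak, "Distillation of local purity from quantum states," *Phys. Rev. A*, vol. 71, 062303, 2005.

[5] H. Krovi and I. Devetak, "Local purity distillation with bounded classical communication," *Phys. Rev. A*, vol. 76, 012321, 2007.

[6] I. Bernard and A. Padakandla, "Efficient one-shot simulation of network instruments and multi-party purity distillation," arXiv:2611.09641, 2026.

[7] A. Bhattacharyya, A. Mehta, and Y. Zhao, "On the undecidability of quantum channel capacities," arXiv:2601.22471, 2026.

[8] M. Xiao, "The uncomputability of quantum capacity," arXiv:2612.19998, 2026.

[9] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[10] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110, 2024.

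[11] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173, 2025.

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[13] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[14] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[15] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[16] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[17] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

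[18] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[21] W. Magnus, A. Karrass, and D. Solitar, *Combinatorial Group Theory*. Interscience, 1966.
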